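\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\noindent}

\title{On the coincidence of optimal completions for incomplete
pairwise comparison matrices of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small ``\emph{It is shown that the choice of method can produce arbitrarily
different rank order.}''\footnote{~Source: \citet[Abstract]{Tran2013}.}}

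\begin{abstract}
\noindent
The gaps in a pairwise comparison matrix are often filled by minimising the
dominant eigenvalue or the logarithmic least squares error. The two completions
are known to agree for at most four alternatives. We determine, for any number
of alternatives, all patterns of known comparisons for which they always agree.
The connected graph of these comparisons has to be complete, or the graph of the
best--worst method, or a graph with pairwise vertex-disjoint cycles. For every
other connected graph, the completions differ almost everywhere, and the two
estimates of a suitable entry can be any two positive numbers. We also
characterise the individual entries on which the methods always agree, and the
graphs for which all inconsistency indices with natural invariance and
convexity properties share an optimal completion.

\medskip\noindent
\textit{Keywords}: best--worst method; eigenvalue method; graph theory;
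incomplete pairwise comparisons; logarithmic least squares method

\medskip\noindent
\textbf{\emph{MSC} class}: 05C50, 15A83, 90B50, 91B08

\medskip\noindent
\textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction} \label{Sec1}

Priorities are usually derived from pairwise comparisons by the eigenvector
method \citep{Saaty1977} or by the logarithmic least squares method
\citep{CrawfordWilliams1985}. The choice is irrelevant for three alternatives.
From four alternatives onwards, however, the two methods can produce any
prescribed pair of rankings \citep{Tran2013}.

In many applications, only some pairs are compared. This may be deliberate: the
best--worst method \citep{Rezaei2015} asks only for the comparisons that involve
one of two selected alternatives. Each weighting method then comes with a rule
for estimating the other entries. One rule minimises the dominant eigenvalue of
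the completed matrix \citep{ShiraishiObataDaigo1998}, while the other takes the
ratios of the logarithmic least squares weights.
\citet{BozokiFulopRonyai2010} show that both rules give a unique result exactly
when the graph of known comparisons is connected.

The closest work to ours is \citet{CsatoAgostonBozoki2022}. They prove, with the
help of symbolic computation, that the two completions are equal up to order
four, and they exhibit a matrix of order five where equality fails. They also
ask which further classes of matrices have this property, whether it extends to
other inconsistency indices, and when a matrix has only one reasonable
completion. The recent survey of \citet{CsatoBozoki2026} reports the same
theorem and counterexample, and we are not aware of a stronger result.

The present paper answers these questions for all classes defined by the
positions of the missing entries. According to Theorem~\ref{Theo1}, the two
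completions always coincide if and only if the graph is complete, is the graph
of the best--worst method, or has pairwise vertex-disjoint cycles. On any other
connected graph, they differ for almost all data, and by an arbitrarily large
factor for some data. Theorem~\ref{Theo2} refines the classification by deciding,
for every connected graph and every single missing entry, whether the two
estimates of that entry are always equal. Theorem~\ref{Theo3} identifies the
graphs on which one completion is optimal for a whole family of inconsistency
indices. All connected graphs with at most four vertices are among them, so the
known result is strengthened even in its original range. No computer
calculation is used.

Several ingredients come from earlier work. The convexity of the dominant
eigenvalue in the logarithms of the entries is due to \citet{Kingman1961}, and
its derivatives for reciprocal matrices are studied by \citet{Harker1987}. The
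description of least squares ranking by flows follows
\citet{JiangLimYaoYe2011}. Rescaling and matrices with very large entries are
used by \citet{Tran2013} to separate weighting methods for complete matrices.
The symmetries in Theorem~\ref{Theo2} are, apart from the reflections of a
single cycle, the hyperelliptic involutions of \citet{BakerNorine2009}. Our main
tool is a parametrisation of the eigenvalue optimal completions by circulations.

Section~\ref{Sec2} collects the notions that we need. Section~\ref{Sec3} states
and proves the three theorems, and Section~\ref{Sec4} discusses them.

\section{Basic mathematical definitions} \label{Sec2}

Throughout, $G=(V,E)$ is a connected simple graph on $V=\{1,\dots,n\}$. Its
Laplacian matrix is $\mathbf L$, and $\mathbf e_k$ is the $k$th unit vector. Two
distinct non-adjacent vertices form a \emph{missing pair}. A vertex is
\emph{universal} if it is adjacent to all others.

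\begin{definition}
\emph{Incomplete pairwise comparison matrix}:
The set $\mathcal A(G)$ consists of the matrices $\mathbf A=[a_{kl}]$ with
$a_{kk}=1$, with $a_{kl}=1/a_{lk}>0$ for $kl\in E$, and with $a_{kl}=\ast$ for
the missing pairs. A \emph{completion} replaces each $\ast$ by a positive number
and preserves reciprocity.
\end{definition}

Taking logarithms identifies $\mathcal A(G)$ with $\mathbb R^{|E|}$. The phrase
``almost every'' refers to the Lebesgue measure on this space.

\begin{definition}
\emph{Optimal completions}:
The \emph{logarithmic least squares optimal completion} $\mathbf B=[b_{kl}]$ of
$\mathbf A\in\mathcal A(G)$ has $b_{ij}=w_i/w_j$ for each missing pair, where the
positive vector $\mathbf w$ minimises
$\sum_{kl\in E}[\log a_{kl}-\log(w_k/w_l)]^2$. The \emph{eigenvalue optimal
completion} $\mathbf C=[c_{kl}]$ minimises the dominant eigenvalue
$\lambda_{\max}$ among the completions of $\mathbf A$.
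\end{definition}

A \emph{rescaling} multiplies every entry $a_{kl}$ by $d_k/d_l$ for some positive
vector $\mathbf d$. Both optimal completions commute with rescaling and with
transposition. For a skew-symmetric matrix $\mathbf Y$, we write
$\exp[\mathbf Y]=[e^{y_{kl}}]$.

\begin{definition}
\emph{Flow}:
A \emph{flow} is a real skew-symmetric matrix $\mathbf F=[f_{kl}]$ that vanishes
on the missing pairs. Its \emph{divergence} is given by
$(\dv\mathbf F)_k=\sum_l f_{kl}$. It is a \emph{circulation} if
$\dv\mathbf F=\mathbf 0$. For $\mathbf h\in\mathbb R^n$, let
\[
\langle\mathbf h,\mathbf F\rangle=\sum_k h_k(\dv\mathbf F)_k
=\sum_{kl\in E}(h_k-h_l)f_{kl},
\]
where each edge is counted once. The unit flow along an oriented path or cycle
$P$ is denoted by $\chi_P$.
\end{definition}

\begin{lemma} \label{Lemma1}
Both optimal completions of $\mathbf A\in\mathcal A(G)$ exist and are unique. The
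logarithmic least squares weights satisfy $\mathbf L\log\mathbf w=\dv\mathbf X$,
where $\mathbf X$ is the flow with $x_{kl}=\log a_{kl}$ for $kl\in E$.
\end{lemma}

\begin{proof}
These are Theorems~2 and~4 of \citet{BozokiFulopRonyai2010}, together with the
normal equations of the least squares problem.
\end{proof}

For $i\ne j$, let $\mathbf h^{ij}$ be the solution of
$\mathbf L\mathbf h=\mathbf e_i-\mathbf e_j$ whose coordinates sum to zero. Since
$\mathbf L$ is symmetric, Lemma~\ref{Lemma1} gives
\begin{equation} \label{eq_b}
\log b_{ij}=\langle\mathbf h^{ij},\mathbf X\rangle
\qquad\text{for every missing pair }(i,j).
\end{equation}

\begin{definition}
\emph{Block}:
A \emph{block} is a maximal connected subgraph without a cut vertex of its own,
so it is a single edge or is $2$-connected. All paths from $i$ to $j$ use edges
of the same blocks, called the \emph{blocks between $i$ and $j$}. They all enter
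such a block at the same vertex $i'$ and leave it at the same vertex $j'\ne i'$.
These two vertices are the \emph{terminals} of the block.
\end{definition}

\begin{definition}
\emph{Ear}:
An \emph{open ear} of a cycle $Q$ is a path between two distinct vertices of $Q$
that has no further vertex and no edge in $Q$. A \emph{closed ear} of $Q$ is a
cycle with exactly one vertex in $Q$. An ear is written as $(p_0,\dots,p_\ell)$,
where its \emph{ends} $p_0,p_\ell$ lie on $Q$. For a closed ear, $p_0=p_\ell$ and
$\ell\ge3$.
\end{definition}

A cycle has an ear if and only if it shares a vertex with another cycle. The
following standard facts will be used as well \citep[see][]{Diestel2017}. The
circulations are spanned by the flows $\chi_Q$ of the cycles. Each cycle lies in
one block, hence the restriction of a circulation to a block is a circulation.
Two blocks share at most one vertex. In a $2$-connected graph, any two vertices
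lie on a cycle, and a vertex outside a cycle is joined to it by two paths that
first meet the cycle at different vertices. Finally, a $2$-connected graph can be
built from any of its cycles by repeatedly adding a path that has only its two
distinct ends in the current graph, and all intermediate graphs are
$2$-connected.

\begin{definition}
\emph{Mirror}:
A \emph{reflection} of a cycle is an automorphism that reverses its orientation.
A \emph{mirror} of a $2$-connected graph is an automorphism that maps every cycle
onto itself by a reflection. Equivalently, it maps every circulation to its
negative.
\end{definition}

For any vertices $r,s$ of a cycle, possibly equal, exactly one reflection takes
$r$ to $s$. This reflection also takes $s$ to $r$.

\begin{example} \label{Examp1}
The \emph{best--worst graph} $K_{1,1,n-2}$ has two universal vertices $p,q$ and no
edge that avoids both. It represents the $2n-3$ comparisons of the best--worst
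method. Exchanging $p$ and $q$ is a mirror, because every circulation satisfies
$f_{kp}=-f_{kq}$ for $k\ne p,q$.
\end{example}

\begin{lemma} \label{Lemma2}
Let $H$ be a block with Laplacian matrix $\mathbf L_H$, and let $\mathbf h$ be the
restriction of $\mathbf h^{ij}$ to $H$. If $H$ is not between $i$ and $j$, then
$\mathbf h$ is constant. Otherwise,
$\mathbf L_H\mathbf h=\mathbf e_{i'}-\mathbf e_{j'}$, and $\mathbf h$ attains its
maximum only at the terminal $i'$ and its minimum only at the terminal $j'$.
\end{lemma}

\begin{proof}
The flow with the values $h^{ij}_k-h^{ij}_l$ on the edges has divergence
$\mathbf e_i-\mathbf e_j$. Thus it differs from $\chi_P$ by a circulation, where $P$
is a path from $i$ to $j$. Restricting both flows to $H$ shows that
$\mathbf L_H\mathbf h$ equals $\mathbf 0$ or $\mathbf e_{i'}-\mathbf e_{j'}$,
respectively. In the first case, $\mathbf h$ is constant.

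In the second case, $j'$ is not a maximum point since
$(\mathbf L_H\mathbf h)_{j'}<0$. If $k\ne i',j'$ is a maximum point, then so are all
its neighbours in $H$. As $H-i'$ is connected, the maximum would spread to $j'$,
which is impossible. The minimum is treated in the same way.
\end{proof}

\section{The main results} \label{Sec3}

Formula \eqref{eq_b} is linear, but no similar expression is available for
$c_{ij}$. Therefore, we do not solve the eigenvalue problem for given data.
Instead, we generate all of its solutions, up to rescaling, from circulations.

\subsection{Eigenvalue optimal completions and circulations}

\begin{definition}
\emph{Balanced flow}:
A flow $\mathbf Z$ is \emph{balanced} if the same positive vector is both a left
and a right eigenvector of $\exp[\mathbf Z]$. The matrix in $\mathcal A(G)$ with the
entries $e^{z_{kl}}$ on the edges is denoted by $\mathbf A_{\mathbf Z}$.
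\end{definition}

\begin{lemma} \label{Lemma3}
The completion $\mathbf C$ is a real analytic function of
$\mathbf A\in\mathcal A(G)$. Every $\mathbf A\in\mathcal A(G)$ is a rescaling of
$\mathbf A_{\mathbf Z}$ for some balanced flow $\mathbf Z$. If $\mathbf Z$ is any balanced
flow, then every rescaling of $\mathbf A_{\mathbf Z}$ satisfies
\begin{equation} \label{eq_gap}
\log(b_{ij}/c_{ij})=\langle\mathbf h^{ij},\mathbf Z\rangle
\qquad\text{for every missing pair }(i,j).
\end{equation}
\end{lemma}

\begin{proof}
The dominant eigenvalue of a positive matrix is simple, so it depends
analytically on the entries, as does the normalised positive eigenvector. Let
$\mathbf M=[m_{kl}]$ be positive, with positive left and right eigenvectors
$\mathbf u,\mathbf v$ such that $\mathbf u^\top\mathbf v=1$. For a skew-symmetric
$\mathbf D$, let $\lambda(\tau)$ and $[e^{y_k(\tau)}]$ be the dominant eigenvalue and
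right eigenvector of $[m_{kl}e^{\tau d_{kl}}]$. Then
\[
\lambda(\tau)=\sum_l m_{kl}\exp\bigl(\tau d_{kl}+y_l(\tau)-y_k(\tau)\bigr)
\qquad\text{for all }k.
\]
Differentiate at $\tau=0$, multiply by $u_kv_k$, and sum over $k$. The $k$th row
and the $k$th column of $[u_km_{kl}v_l]$ have the same sum, hence
\begin{equation} \label{eq_der}
\lambda'(0)=\sum_{k,l}u_km_{kl}v_l\,d_{kl},\qquad
\lambda''(0)=\sum_{k,l}u_km_{kl}v_l\bigl(d_{kl}+y_l'(0)-y_k'(0)\bigr)^2 .
\end{equation}
Assume that $\mathbf D$ vanishes on $E$ and $\lambda''(0)=0$. Then $y_k'(0)$ does not
depend on $k$ because $G$ is connected, and so $\mathbf D=\mathbf 0$. Thus
$\lambda_{\max}$ has a positive definite Hessian in the logarithms of the missing
entries, and $\mathbf C$ is its only stationary point. The analytic implicit
function theorem yields the first claim.

By \eqref{eq_der}, a completion $\mathbf M$ is optimal if and only if
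$u_im_{ij}v_j=u_jm_{ji}v_i$ for all missing pairs. This means $m_{ij}=d_i/d_j$,
where $d_k=\sqrt{v_k/u_k}$. For $\mathbf M=\mathbf C$, the rescaled matrix
$[c_{kl}d_l/d_k]$ therefore equals one on the missing pairs, and
$[\sqrt{u_kv_k}]$ is its left and right eigenvector. This proves the second
claim.

If $\mathbf Z$ is balanced, then $\exp[\mathbf Z]$ meets the optimality condition.
Hence $c_{ij}=1$ for $\mathbf A_{\mathbf Z}$, and \eqref{eq_b} gives \eqref{eq_gap}.
Rescaling does not change $b_{ij}/c_{ij}$.
\end{proof}

For $y>0$ and $c\ge0$, put $\theta(y,c)=\sqrt{y^2+c^2}-y$. This function is
non-decreasing in $c$ and $1$-Lipschitz in $y$, and
$\max\{0,c-y\}\le\theta(y,c)\le c$. Given a circulation $\mathbf F$, consider the
following system for a positive vector $\mathbf v$:
\begin{equation} \label{eq_v}
\lambda v_k(v_k-1)=\sum_{l\ne k}\theta\bigl(v_kv_l,|f_{kl}|\bigr)
\quad\text{for all }k,\qquad\text{where }\lambda=\sum_k v_k .
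\end{equation}
Each solution defines a flow $\mathbf Z$ by
\begin{equation} \label{eq_z}
z_{kl}=\arsinh\frac{f_{kl}}{v_kv_l}.
\end{equation}

\begin{lemma} \label{Lemma4}
The following statements hold.
\begin{enumerate}
\item[(a)]
A flow is balanced if and only if it arises from a circulation through
\eqref{eq_v} and \eqref{eq_z}.
\item[(b)]
System \eqref{eq_v} has a solution for every circulation. With
$\varphi_k=\sum_l|f_{kl}|$, every solution satisfies
\begin{equation} \label{eq_bound}
\max\bigl\{1,\sqrt{\varphi_k/\lambda}\bigr\}\le v_k\le1+\sqrt{\varphi_k/\lambda}.
\end{equation}
\item[(c)]
If a permutation $\pi$ of $V$ satisfies $|f_{\pi(k)\pi(l)}|=|f_{kl}|$ for all $k,l$,
then every solution satisfies $v_{\pi(k)}=v_k$ for all $k$.
\end{enumerate}
\end{lemma}

Note that $\pi$ does not have to be an automorphism of $G$.

\begin{proof}
(a) A positive vector $\mathbf v$ is a left and right eigenvector of
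$\exp[\mathbf Z]$, necessarily for the dominant eigenvalue $\lambda$, if and only if
\[
\sum_l v_l\sinh z_{kl}=0\quad\text{and}\quad
\sum_l v_l\cosh z_{kl}=\lambda v_k\qquad\text{for all }k.
\]
Normalise $\mathbf v$ by $\sum_kv_k=\lambda$, and put $f_{kl}=v_kv_l\sinh z_{kl}$. The
first condition says that $\mathbf F$ is a circulation. The second is
\eqref{eq_v}, since $v_kv_l(\cosh z_{kl}-1)=\theta(v_kv_l,|f_{kl}|)$.

(b) System \eqref{eq_v} is equivalent to
\begin{equation} \label{eq_fix}
v_k=1+\frac1\lambda\sum_{l\ne k}\theta\bigl(v_l,|f_{kl}|/v_k\bigr),
\qquad\lambda=\sum_kv_k .
\end{equation}
The right-hand side maps the cube $[1,1+\max_k\varphi_k]^n$ continuously into
itself, so Brouwer's theorem provides a solution. The right-hand side of
\eqref{eq_v} lies between $\max\{0,\varphi_k-\lambda v_k\}$ and $\varphi_k$, which
implies \eqref{eq_bound}.

(c) The vector with the coordinates $v_k'=v_{\pi(k)}$ solves \eqref{eq_fix} with
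the same $\lambda\ge n$. Let $\Delta=\max_k|v_k-v_k'|$ be attained at $k$. After
exchanging the two solutions if necessary, $v_k\ge v_k'$. Then
\[
\Delta\le\frac1\lambda\sum_{l\ne k}
\Bigl[\theta\bigl(v_l,|f_{kl}|/v_k'\bigr)-\theta\bigl(v_l',|f_{kl}|/v_k'\bigr)\Bigr]
\le\frac{n-1}{n}\,\Delta ,
\]
so $\Delta=0$.
\end{proof}

Large circulations lead to balanced flows of a simple shape.

\begin{lemma} \label{Lemma5}
Let $P=(p_0,\dots,p_\ell)$ be an ear of a cycle $Q$. Let $(p,q)=(p_0,p_\ell)$, or let
$\ell\ge3$ and $(p,q)=(p_1,p_{\ell-1})$. Then there are balanced flows $\mathbf Z(t)$
such that
\[
\dv\mathbf Z(t)=(\mathbf e_p-\mathbf e_q)\log t+O(1)\qquad\text{as }t\to\infty .
\]
\end{lemma}

\begin{proof}
Orient $Q$. Let $Q'$ be the cycle that follows $P$ and then returns from $p_\ell$
to $p_0$ in the direction of $Q$; for a closed ear, $Q'=P$. Apply
Lemma~\ref{Lemma4} to $\mathbf F=t^3\chi_Q+t^\alpha\chi_{Q'}$, where
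$\alpha\in\{1,3\}$. We write $\asymp$ for equality up to a factor between two
positive constants.

Summing \eqref{eq_bound} over $k$ gives $\lambda\asymp1+\sqrt{t^3/\lambda}$, hence
$\lambda\asymp t$. By \eqref{eq_bound} again, $v_k\asymp t$ if
$\varphi_k\asymp t^3$, and $v_k\asymp1$ if $\varphi_k=O(t)$.

If $\alpha=3$, then $f_{kl}/(v_kv_l)\asymp t$ on all forward edges of $Q$ and $P$.
Therefore, $\mathbf Z=(\chi_Q+\chi_P)\log t+O(1)$.

If $\alpha=1$ and $\ell\ge3$, then $v_k\asymp1$ at the inner vertices of $P$. The
ratio $f_{kl}/(v_kv_l)$ is $\asymp1$ on the first and the last edge of $P$. It is
$\asymp t$ on the forward edges of $Q$ and of $P^\circ=(p_1,\dots,p_{\ell-1})$.
Therefore, $\mathbf Z=(\chi_Q+\chi_{P^\circ})\log t+O(1)$.

Taking divergences gives the two assertions.
\end{proof}

\subsection{The coincidence of all entries}

\begin{theorem} \label{Theo1}
Let $G$ be a connected graph. The logarithmic least squares and the eigenvalue
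optimal completions coincide for every $\mathbf A\in\mathcal A(G)$ if and only if
\begin{enumerate}
\item[(i)] $G$ is complete, or
\item[(ii)] $G$ is a best--worst graph, or
\item[(iii)] no two distinct cycles of $G$ have a common vertex.
\end{enumerate}
Every other connected graph has a missing pair $(i,j)$ with two properties.
First, $b_{ij}\ne c_{ij}$ for almost every $\mathbf A\in\mathcal A(G)$. Second, for all
$\beta,\gamma>0$, there is a matrix $\mathbf A\in\mathcal A(G)$ with $b_{ij}=\beta$ and
$c_{ij}=\gamma$.
\end{theorem}

\begin{proof}
There is nothing to prove for a complete graph. In the next two cases, let
$\mathbf Z$ be a balanced flow, with $\mathbf F$ and $\mathbf v$ as in
Lemma~\ref{Lemma4}. By Lemma~\ref{Lemma3}, we have to show that
$\langle\mathbf h^{ij},\mathbf Z\rangle=0$ for every missing pair.

\step{Case 1: $G$ is a best--worst graph with universal vertices $p,q$}
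We have $f_{kp}=-f_{kq}$ for $k\ne p,q$. Lemma~\ref{Lemma4}(c), applied to the
exchange of $p$ and $q$, gives $v_p=v_q$. Hence
$(\dv\mathbf Z)_k=z_{kp}+z_{kq}=0$ for $k\ne p,q$. This suffices, because
$\mathbf h^{ij}=(\mathbf e_i-\mathbf e_j)/2$ for every missing pair.

\step{Case 2: The cycles of $G$ are pairwise vertex-disjoint}
The circulation $\mathbf F$ is constant along each cycle and zero elsewhere.
Rotating one cycle while fixing all other vertices preserves $\mathbf F$. Thus
$\mathbf v$ is constant on each cycle by Lemma~\ref{Lemma4}(c). It follows that
$\mathbf Z$ is also constant along each cycle and zero elsewhere, so
$\dv\mathbf Z=\mathbf 0$.

\step{Case 3: $G$ satisfies none of (i)--(iii)}
Suppose, for a contradiction, that $\log(b_{ij}/c_{ij})$ is bounded on
$\mathcal A(G)$ for every missing pair. We claim that if $(p,q)$ is a pair as in
Lemma~\ref{Lemma5} and $p\ne q$, then $p$ and $q$ are universal.

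Put $\mathbf g=\mathbf h^{pq}$. For every missing pair, Lemma~\ref{Lemma5} and
\eqref{eq_gap} imply
\[
0=h^{ij}_p-h^{ij}_q=(\mathbf h^{ij})^\top\mathbf L\mathbf g=g_i-g_j .
\]
Consequently, $(\mathbf L\mathbf g)_k=\sum_{l\in V}(g_k-g_l)=ng_k$, that is,
$\mathbf g=(\mathbf e_p-\mathbf e_q)/n$. Each of $g_p$ and $g_q$ differs from all other
coordinates of $\mathbf g$. Hence neither $p$ nor $q$ belongs to a missing pair, as
claimed.

Since (iii) fails, some cycle has an ear. If the ear is open, then
$p_0\ne p_\ell$, and if it is closed, then $p_1\ne p_{\ell-1}$. Thus $G$ has two
universal vertices $p,q$. Any edge $kl$ that avoids $p$ and $q$ is an open ear of
the four-cycle $(k,p,l,q)$, so both of its ends are universal. Such an edge $kl$
exists because (ii) fails. Every further vertex is adjacent to $k$, so it lies on
an edge that avoids $p$ and $q$, and it is universal, too. Then $G$ is complete,
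a contradiction.

Therefore, $\log(b_{ij}/c_{ij})$ is unbounded for some missing pair. This function
is analytic by \eqref{eq_b} and Lemma~\ref{Lemma3}, so its zeros form a null set.
It changes sign under transposition, so it takes every real value, including
$\log(\beta/\gamma)$. A rescaling then achieves $b_{ij}=\beta$ and $c_{ij}=\gamma$.
\end{proof}

\begin{remark} \label{Rem1}
A connected graph with at most four vertices has at most one cycle, unless it is
$K_{1,1,2}$ or $K_4$. Hence Theorem~\ref{Theo1} contains
\citet[Theorem~1]{CsatoAgostonBozoki2022}. It also shows that their
counterexample is typical: if $n\ge5$ and exactly one comparison is missing,
then the two estimates differ for almost all data.
\end{remark}

\begin{remark} \label{Rem2}
On the graphs of Theorem~\ref{Theo1}, formula \eqref{eq_b} solves the eigenvalue
minimisation in closed form. For a best--worst graph,
\[
c_{ij}=\sqrt{a_{ip}\,a_{pj}\,a_{iq}\,a_{qj}} .
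\]
Under (iii), $c_{ij}$ is a product over the blocks between $i$ and $j$. A single
edge contributes $a_{i'j'}$. A cycle contributes
$(\Pi_1^{\ell_2}\Pi_2^{\ell_1})^{1/(\ell_1+\ell_2)}$, where $\ell_1,\ell_2$ are the
lengths of its two arcs from $i'$ to $j'$, and $\Pi_1,\Pi_2$ are the products of
the entries along them.
\end{remark}

\subsection{The coincidence of a single entry}

Outside the three families, some entries can still receive the same estimate
from both methods. Finding all of them requires small circulations as well as
large ones.

\begin{lemma} \label{Lemma6}
Assume that $\langle\mathbf h,\mathbf Z\rangle=0$ for every balanced flow $\mathbf Z$. If
a cycle $Q$ has an ear with ends $r,s$, then the restriction of $\mathbf h$ to $Q$ is
invariant under the reflection that takes $r$ to $s$.
\end{lemma}

\begin{proof}
The union of $Q$ and the ear consists of three paths from $r$ to $s$ if the ear is
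open, and of two cycles through $r=s$ if it is closed. Call these
\emph{strands}, and write them as $P^\nu=(p^\nu_0,\dots,p^\nu_{\ell_\nu})$ with
$p^\nu_0=r$ and $p^\nu_{\ell_\nu}=s$. Let $\pi$ be the permutation that reverses every
strand and fixes all other vertices. On $Q$, it is the reflection in question.
Define
\[
g^\nu_k=h_{p^\nu_k}-h_{p^\nu_{\ell_\nu-k}}\quad\text{if }0\le k<\ell_\nu/2,
\qquad g^\nu_k=0\quad\text{if }k\ge\ell_\nu/2 .
\]
It suffices to show that all $g^\nu_k$ vanish. Each strand is an ear of the cycle
formed by the remaining strand or strands. Thus Lemma~\ref{Lemma5} gives
$g^\nu_0=g^\nu_1=0$.

\step{Step 1: A family of small circulations}
Fix non-zero numbers $\xi_\nu$, subject to $\xi_1+\xi_2+\xi_3=0$ if the ear is open.
Apply Lemma~\ref{Lemma4} to the circulation
$\mathbf F=\varepsilon\sum_\nu\xi_\nu\chi_{P^\nu}$, and let $\varepsilon\downarrow0$. The
permutation $\pi$ maps $\mathbf F$ to $-\mathbf F$. Hence it preserves $\mathbf v$ and
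changes the signs of $\mathbf Z$ and $\dv\mathbf Z$. Therefore,
\begin{equation} \label{eq_sum}
0=\langle\mathbf h,\mathbf Z\rangle
=\sum_\nu\;\sum_{2\le k<\ell_\nu/2}g^\nu_k\,(\dv\mathbf Z)_{p^\nu_k}.
\end{equation}
By \eqref{eq_bound}, all coordinates of $\mathbf v$ tend to $1$, and $\lambda\to n$.
Then \eqref{eq_v} yields
\begin{equation} \label{eq_second}
v_k=1+\frac1{2n}\sum_lf_{kl}^2+o(\varepsilon^2)\qquad\text{for all }k\in V.
\end{equation}

\step{Step 2: The divergence along a strand}
Consider a strand of length $\ell\ge3$, and omit the index $\nu$. In this step,
$v_k$ stands for the coordinate at $p_k$, and $\delta_k=v_k-v_{k+1}$. According to
\eqref{eq_second},
\[
\delta_0=\frac{\omega\,\varepsilon^2}{2n}\,(1+o(1)),
\]
where $\omega=\omega_\nu\ne0$ is given by
\begin{equation} \label{eq_omega}
\begin{aligned}
&\omega_\nu=\xi_1^2+\xi_2^2+\xi_3^2-2\xi_\nu^2=-2\xi_1\xi_2\xi_3/\xi_\nu
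&&\text{for an open ear},\\
&\omega_1=2\xi_2^2,\quad\omega_2=2\xi_1^2&&\text{for a closed ear}.
\end{aligned}
\end{equation}

Put $\psi(y)=\theta(y,\varepsilon|\xi|)$. For $1\le k\le\ell-2$, the difference of the
equations \eqref{eq_v} at $p_k$ and $p_{k+1}$ is
\[
\lambda(v_k+v_{k+1}-1)\,\delta_k=\psi(v_{k-1}v_k)-\psi(v_{k+1}v_{k+2}).
\]
We have $\psi'(y)=-\frac12\varepsilon^2\xi^2(1+o(1))$ as $\varepsilon\to0$ and $y\to1$.
The mean value theorem gives
\[
\delta_k=-\frac{\varepsilon^2\xi^2}{2n}(1+o(1))
\bigl[v_k\delta_{k-1}+(v_k+v_{k+1})\delta_k+v_{k+1}\delta_{k+1}\bigr].
\]
If $|\delta_{k+1}|\le|\delta_k|$ for all small $\varepsilon$, then the last two terms can
be absorbed into the left-hand side, and
\begin{equation} \label{eq_rec}
\delta_k=-\frac{\varepsilon^2\xi^2}{2n}(1+o(1))\,\delta_{k-1}.
\end{equation}
In particular, $|\delta_k|\le|\delta_{k-1}|$ then holds for all small $\varepsilon$.

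Let $K=\lfloor\ell/2\rfloor-1$. Since $v_k=v_{\ell-k}$, we have
$\delta_{K+1}=-\delta_K$ if $\ell$ is even, and $\delta_{K+1}=0$ if $\ell$ is odd.
Downward induction proves \eqref{eq_rec} for $k=K,\dots,1$. If $1\le k<\ell/2$, then
$k\le K$, or $\ell$ is odd and $k=K+1$. In both cases, $\delta_k=o(\delta_{k-1})$. Hence
\begin{align}
(\dv\mathbf Z)_{p_k}
&=\arsinh\frac{\varepsilon\xi}{v_kv_{k+1}}-\arsinh\frac{\varepsilon\xi}{v_{k-1}v_k}
=\varepsilon\xi\,(\delta_{k-1}+\delta_k)(1+o(1))\nonumber\\
&=\frac{(-1)^{k-1}}{(2n)^k}\,\omega\,\xi^{2k-1}\,\varepsilon^{2k+1}(1+o(1)).
\label{eq_div}
\end{align}

\step{Step 3: The leading terms cannot cancel}
Suppose that some $g^\nu_k$ is non-zero, and take the smallest such $k$. Then
$k\ge2$. Insert \eqref{eq_div} into \eqref{eq_sum}, divide by $\varepsilon^{2k+1}$, and
pass to the limit. This gives $\sum_\nu g^\nu_k\,\omega_\nu\,\xi_\nu^{2k-1}=0$. By
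\eqref{eq_omega},
\begin{align*}
g^1_k\,\xi_1^{2k-2}+g^2_k\,\xi_2^{2k-2}+g^3_k\,(\xi_1+\xi_2)^{2k-2}&=0
&&\text{for an open ear},\\
g^1_k\,\xi_1^{2k-1}\xi_2^2+g^2_k\,\xi_1^2\,\xi_2^{2k-1}&=0
&&\text{for a closed ear}.
\end{align*}
These equations hold on a dense set of pairs $(\xi_1,\xi_2)$, so they are
polynomial identities. In the first, only the last term contains mixed
monomials. Thus $g^3_k=0$, and then $g^1_k=g^2_k=0$. In the second, the two
monomials are different, so $g^1_k=g^2_k=0$. Both conclusions contradict the
choice of $k$.
\end{proof}

\begin{theorem} \label{Theo2}
Let $(i,j)$ be a missing pair of a connected graph $G$. Then $b_{ij}=c_{ij}$ holds
for every $\mathbf A\in\mathcal A(G)$ if and only if each block $H$ between $i$ and $j$
is of one of the following types:
\begin{enumerate}
\item[(a)] $H$ is a single edge;
\item[(b)] $H$ is a cycle that shares no vertex with any other cycle of $G$;
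\item[(c)] $H$ is $2$-connected and has a mirror that fixes both terminals, as
well as every vertex of $H$ that lies on a cycle not contained in $H$.
\end{enumerate}
Otherwise, $b_{ij}\ne c_{ij}$ for almost every $\mathbf A\in\mathcal A(G)$.
\end{theorem}

\begin{proof}
Put $\mathbf h=\mathbf h^{ij}$. By Lemma~\ref{Lemma3}, the estimates always agree if and
only if $\langle\mathbf h,\mathbf Z\rangle=0$ for all balanced flows. The last sentence of
the theorem follows from the equivalence by analyticity.

\step{Part 1: Sufficiency}
Let $\mathbf Z$ be balanced, with $\mathbf F$ and $\mathbf v$ as in Lemma~\ref{Lemma4}. Then
$\langle\mathbf h,\mathbf Z\rangle$ is the sum over all blocks $H$ of
\[
S_H=\sum_{kl\in E(H)}(h_k-h_l)z_{kl}.
\]
If $H$ is not between $i$ and $j$, then $S_H=0$ by Lemma~\ref{Lemma2}. If $H$ is of
type (a), then $\mathbf F$ and $\mathbf Z$ vanish on it.

If $H$ is of type (b), then no other edge with $f_{kl}\ne0$ touches $H$. A rotation
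of $H$ preserves $\mathbf F$, so $\mathbf v$ is constant on $H$ by
Lemma~\ref{Lemma4}(c). Hence $\mathbf Z$ is constant along $H$, and $S_H$ telescopes
to zero.

If $H$ is of type (c), extend its mirror $\sigma$ to $V$ by the identity. On $H$, we
have $f_{\sigma(k)\sigma(l)}=-f_{kl}$. Every other edge with $f_{kl}\ne0$ lies on a cycle
not contained in $H$, so both of its ends are fixed. Thus $\sigma$ preserves the
absolute values of the entries of $\mathbf F$. By Lemma~\ref{Lemma4}(c), it
preserves $\mathbf v$, and $z_{\sigma(k)\sigma(l)}=-z_{kl}$ on $H$. The equation
$\mathbf L_H\mathbf h=\mathbf e_{i'}-\mathbf e_{j'}$ of Lemma~\ref{Lemma2} determines $\mathbf h$
on $H$ up to a constant, and $\sigma$ fixes $i'$ and $j'$. Hence $h_{\sigma(k)}=h_k$ on
$H$. It follows that $S_H=-S_H$.

\step{Part 2: Necessity}
Assume that $\langle\mathbf h,\mathbf Z\rangle=0$ for all balanced flows. Let $H$ be a block
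between $i$ and $j$ that is not of type (a) or (b). For a cycle $Q\subseteq H$
through the terminal $i'$, denote by $\rho_Q$ its reflection that fixes $i'$. By
Lemma~\ref{Lemma2}, no other reflection of $Q$ can preserve $\mathbf h$. Thus
Lemma~\ref{Lemma6} implies:
\begin{itemize}
\item[$(\star)$]
If a cycle $Q\subseteq H$ through $i'$ has an ear in $G$ with ends $r,s$, then
$s=\rho_Q(r)$, and $\rho_Q$ preserves $\mathbf h$ on $Q$.
\end{itemize}

Choose a cycle $H_0\subseteq H$ through $i'$ and $j'$. It has an ear, since either
$H\ne H_0$, or $H=H_0$ and (b) fails. By $(\star)$, the reflection
$\sigma=\rho_{H_0}$ preserves $\mathbf h$, so it also fixes the unique minimum point
$j'$.

Build $H$ from $H_0$ by adding paths, through $2$-connected graphs
$H_0\subset H_1\subset\cdots$. Suppose that $\sigma$ has been extended to a mirror of
$H_m$, and that $H_{m+1}$ is obtained by adding a path $P$ with ends $r\ne s$. Take
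a cycle $Q\subseteq H_m$ through $i'$ and $r$. On $Q$, the mirror $\sigma$ equals
$\rho_Q$.

If $s$ were outside $Q$, then $H_m$ would contain two paths from $s$ that first meet
$Q$ at different vertices. Appending either path to $P$ gives an open or closed
ear of $Q$ that starts at $r$. By $(\star)$, both ears end at $\sigma(r)$, a
contradiction. Hence $s$ lies on $Q$, the path $P$ is an ear of $Q$, and $(\star)$
shows that $\sigma$ exchanges $r$ and $s$.

Extend $\sigma$ to an automorphism of $H_{m+1}$ by reversing $P$. It reverses both
arcs of $Q$ between $r$ and $s$. Thus it reflects the cycle $Q'$ formed by $P$ and
one of these arcs. The circulations of $H_{m+1}$ are spanned by $\chi_{Q'}$ and the
circulations of $H_m$, so $\sigma$ is a mirror of $H_{m+1}$. By induction, $H$ has a
mirror $\sigma$ that fixes $i'$ and $j'$.

Finally, let a vertex $r$ of $H$ lie on a cycle not contained in $H$. This cycle
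belongs to another block, so it meets $H$ only at $r$. It is therefore a closed
ear of a cycle $Q\subseteq H$ through $i'$ and $r$. Now $(\star)$ gives
$\sigma(r)=\rho_Q(r)=r$, and $H$ is of type (c).
\end{proof}

\begin{example} \label{Examp2}
Delete the edge $pq$ from a best--worst graph with $n\ge5$. The resulting graph
$K_{2,n-2}$ is a single block. A mirror maps each four-cycle onto itself, so it
fixes every vertex of degree two. Hence the only mirror is the exchange of $p$
and $q$. By Theorem~\ref{Theo2}, the two methods always agree on the
$\binom{n-2}{2}$ missing pairs that avoid $p$ and $q$, while $b_{pq}\ne c_{pq}$ for
almost all data.
\end{example}

\subsection{Other inconsistency indices}

\begin{definition}
\emph{Regular index}:
A real function $I$ on the complete pairwise comparison matrices of order $n$ is
a \emph{regular index} if it is invariant under relabelling the alternatives,
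transposition and rescaling, and if the sets $\{\mathbf Y:I(\exp[\mathbf Y])\le c\}$ of
skew-symmetric matrices are convex.
\end{definition}

The dominant eigenvalue is regular by \eqref{eq_der}. So are the sum and the
maximum, over all triads $\{k,l,m\}$, of an even convex function of
$\log(a_{kl}a_{lm}a_{mk})$. Any increasing function of a regular index is regular,
too. This covers Saaty's index, the geometric inconsistency index, and the
indices of \citet{Koczkodaj1993} and \citet{PelaezLamata2003}.

\begin{theorem} \label{Theo3}
For a connected graph $G$, the following are equivalent.
\begin{enumerate}
\item[(1)]
For every $\mathbf A\in\mathcal A(G)$, the logarithmic least squares optimal completion
minimises every regular index among the completions of $\mathbf A$.
\item[(2)]
$G$ is complete, or a best--worst graph, or its cycles are pairwise
vertex-disjoint and have length at most four.
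\end{enumerate}
In particular, (1) holds whenever $n\le4$.
\end{theorem}

\begin{proof}
Assume (2), where $G$ may be taken not to be complete. After a rescaling, the
logarithmic least squares weights are equal. Then $\mathbf B=\exp[\mathbf X]$, and
$\mathbf X$ is a circulation by Lemma~\ref{Lemma1}. Any completion has the form
$\exp[\mathbf X+\mathbf D]$, where $\mathbf D$ is skew-symmetric and vanishes on $E$. For a
regular index $I$, the set
\[
\mathcal S=\bigl\{\mathbf Y:I(\exp[\mathbf X+\mathbf Y])\le I(\exp[\mathbf X+\mathbf D])\bigr\}
\]
of skew-symmetric matrices is convex and contains $\mathbf D$. We have to show that
$\mathbf 0\in\mathcal S$.

For a permutation $\pi$, write $\mathbf Y^\pi=[y_{\pi(k)\pi(l)}]$. If
$\mathbf X^\pi=\mathbf X$, then $\mathcal S$ is closed under $\mathbf Y\mapsto\mathbf Y^\pi$. If
$\mathbf X^\pi=-\mathbf X$, then $\mathcal S$ is closed under $\mathbf Y\mapsto-\mathbf Y^\pi$.

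For a best--worst graph, let $\pi$ exchange $p$ and $q$. Then $\mathbf X^\pi=-\mathbf X$
and $\mathbf D^\pi=\mathbf D$. Hence $\mathcal S$ contains $\mathbf D$, $-\mathbf D$, and their
midpoint $\mathbf 0$.

If the cycles are disjoint and have length at most four, partition $V$ into the
vertex sets of the cycles and the remaining singletons. Let $\overline{\mathbf D}$ be
the average of $\mathbf D^\pi$ over the group generated by the rotations of the
individual cycles. This group preserves $\mathbf X$, so
$\overline{\mathbf D}\in\mathcal S$. The matrix $\overline{\mathbf D}$ is constant on the
product of any two different classes. It vanishes on the edges of the cycles
because $\mathbf D$ does. It also vanishes on the diagonals of a four-cycle, because
the half-turn exchanges their ends. Now let $\pi$ reflect every cycle and fix the
other vertices. Then $\mathbf X^\pi=-\mathbf X$ and
$\overline{\mathbf D}^{\,\pi}=\overline{\mathbf D}$, so $\mathbf 0\in\mathcal S$ as before.

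Conversely, assume (1). Since $\lambda_{\max}$ is regular, $G$ is one of the graphs
in Theorem~\ref{Theo1}. It remains to exclude a graph of type (iii) with a cycle
$Q=(1,2,\dots,\ell)$ of length $\ell\ge5$. Such a cycle has no chord, so $(1,3)$ is a
missing pair. Choose the data with $\mathbf X=\chi_Q$, for which
$\mathbf B=\exp[\chi_Q]$. Take the regular index
\[
I(\exp[\mathbf Y])=\sum_{k<l<m}\cosh(y_{kl}+y_{lm}+y_{mk}),
\]
which is an increasing affine function of the Pel\'aez--Lamata index. Its
derivative with respect to $y_{13}=-y_{31}$ is
$\sum_{m\ne1,3}\sinh(y_{13}+y_{3m}+y_{m1})$. At $\mathbf Y=\chi_Q$, only $m=2,4,\ell$
contribute, and the sum is $2\sinh1-\sinh2\ne0$. Thus $\mathbf B$ does not minimise
$I$, contrary to (1).

The statement about $n\le4$ follows from Remark~\ref{Rem1}.
\end{proof}

\begin{remark} \label{Rem3}
The converse uses only two indices. Therefore, if the logarithmic least squares,
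the eigenvalue and the Pel\'aez--Lamata optimal completions agree on the whole of
$\mathcal A(G)$, then their common value is optimal for every regular index. An
index such as Koczkodaj's may have further minimisers.
\end{remark}

\section{Conclusion} \label{Sec4}

We have determined all patterns of known comparisons that force the logarithmic
least squares and the eigenvalue optimal completions to agree, both for the
whole matrix and for a single entry. The answer depends on how the cycles of the
graph meet. Order four is special only because every connected graph of this
size belongs to one of the three families in Theorem~\ref{Theo1}.

The results have a direct consequence for the best--worst method. For any number
of alternatives, the formula in Remark~\ref{Rem2} minimises every regular index,
so no numerical optimisation is needed to complete the matrix. The priorities
derived from the completed matrix may still depend on the weighting method. On
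the other hand, the agreement of the two classical completions does not by
itself make a completion canonical: they always agree on a five-cycle, yet the
Pel\'aez--Lamata index can select a different matrix there.

Some problems remain open:
\begin{itemize}
\item
For a graph outside the three families, how can the null set of matrices with
coinciding completions be described?
\item
What is the largest value of $b_{ij}/c_{ij}$ if the known entries lie between
$1/9$ and $9$, or if the level of inconsistency is bounded?
\item
Which individual entries receive the same estimate from all regular indices
with a unique minimiser?
\end{itemize}

\end{document}
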